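\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{On the Gap between Alternating Minimization and Message Passing for the Matrix Completion Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare two algorithms for completing a random $n\times n$ matrix of rank $r$ from $O(n)$ entries: standard Alternating Minimization (VLS) and its message passing version (ELS). Simulations of Gamarnik and Misra suggested that each succeeds once the graph of revealed entries exceeds a critical degree. We disprove this for VLS. When $r=1$, on every graph of bounded degree, the error of randomly initialized VLS stays above a positive constant forever, with probability $1-e^{-\Omega(n)}$. On random regular graphs the error tends to infinity. In every rank, revealing $\epsilon n$ more entries turns any graph of bounded degree into one on which VLS fails. In contrast, ELS converges geometrically on random regular graphs of constant degree when its random start is correlated with the matrix. For Gaussian factors of any rank, degree $2r+O(1)$ suffices, which is within an additive constant of the parameter count.
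\end{abstract}

\section{Introduction}
In the matrix completion problem one observes some entries of a low rank matrix and has to infer the others. A standard method writes the matrix as a product of two factors and fits them in turn by least squares. We study this method when each row and column has a bounded number of revealed entries. In this regime, removing a single term from each least squares problem can turn divergence into convergence.

\subsection{Formulation}
Let $M=\alpha\beta^T$, where $\alpha,\beta\in\R^{n\times r}$ have rows $\alpha_i,\beta_j$, treated as column vectors. The revealed entries are the edges of a bipartite graph $\G$ on the rows and columns, and $i\sim j$ denotes adjacency. The algorithms produce $X_t,Y_t\in\R^{n\times r}$, with rows $x_{i,t},y_{j,t}$, and aim to minimize
\begin{align}\label{obj}
\sum_{i\sim j}\big(x_i^Ty_j-M_{ij}\big)^2.
\end{align}
We measure their accuracy by $\err_t=\frac1n\|X_tY_t^T-M\|_F$. The symbols $|\cdot|$ and $\|\cdot\|$ denote the Euclidean and operator norms.

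The entries of $\alpha$ and $\beta$ are i.i.d.\ and independent of $\G$. Both algorithms start from
\begin{align}\label{start}
y_{j,0}=\delta\beta_j+g_j,
\end{align}
where $\delta\ge0$ is fixed and the entries of the vectors $g_j$ are i.i.d.\ and independent of everything else. Thus $\delta=0$ is a cold start, and a large $\delta$ is an accurate warm start. We say that \emph{condition (A)} holds if the entries of the factors and of the $g_j$ have densities which are positive near $0$. The \emph{Gaussian model} is the case in which all of them are standard normal.

The classical guarantees for exact completion use at least order $n\log n$ random entries \cite{CR,KMO}. So do the analyses of Alternating Minimization by Jain et al.~\cite{JNS} and Hardt~\cite{Hardt}, and recent results on other nonconvex methods~\cite{CLY}. Under uniform sampling the logarithm is needed just to observe every row, but a regular graph has no such obstruction. Gamarnik, Li and Zhang~\cite{GLZ} used regular graphs to reach accuracy $\epsilon$ with $O(n\log^2(1/\epsilon))$ entries. Their algorithm thresholds its iterates and takes a fresh graph at each step.

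For the unmodified iteration, Gamarnik and Misra~\cite{GM} proved convergence on sparse graphs when $r=1$ and both the matrix and the start are positive. Liu and Olshevsky~\cite{LO} studied its asymptotic rate. For rank one matrix sensing, a random start is known to work~\cite{LS}. On the negative side, the infimum of (\ref{obj}) need not be attained for general data~\cite{GG}, and specially constructed instances have exponentially many spurious local minima~\cite{YZLS}. Message passing forms of the method also appear in~\cite{Kes,NK}, and related thresholds were predicted by statistical physics methods in~\cite{KKMSZ}.

\subsection{Algorithms and the results}
Following~\cite{GM}, we call the standard algorithm Vertex Least Squares (VLS) and its message passing version Edge Least Squares (ELS). The simulations in~\cite{GM} suggested that in each rank each algorithm has a critical degree above which it succeeds, and that the critical degree of ELS is the smaller one. Proving this, and explaining the difference between the algorithms, were left open.

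We show that the prediction for VLS is false.
\begin{itemize}
\item For $r=1$, VLS fails on every graph of bounded degree, for every $\delta\ge0$ and however long it is run (Theorem~\ref{thm:trap}). On random regular graphs its error tends to infinity (Theorem~\ref{thm:blow}).
\item For $r=1$ in the Gaussian model, VLS needs degree of order $\log n$. This order is sufficient when $\delta>0$ (Theorem~\ref{thm:log}).
\item For every $r$, each graph of bounded degree is contained in a slightly larger one on which VLS fails (Theorem~\ref{thm:trap}).
\end{itemize}
The cause is a conservation law: VLS preserves the signs of a linear number of local determinants, and a random start sets these signs inconsistently.

For ELS we prove that constant degree suffices, and that in the Gaussian model with $\delta>0$ it can be taken to be $2r+O(1)$ (Theorem~\ref{thm:els}). The gap between the two algorithms can therefore be infinite. For example, let $r=1$ and $\delta=0$, and let the factors and the start be independent and uniform on $[-1,2]$. On a random regular graph of any sufficiently large fixed degree, with high probability, ELS reaches error $\epsilon$ in $O(\log(1/\epsilon))$ iterations, while the error of VLS tends to infinity.

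Two cases of the question in~\cite{GM} are not covered here. These are VLS with $r\ge2$ on the random graph with no added entries, and ELS from a start with exactly zero correlation.

\section{VLS Algorithm}\label{sec:vls}

\noindent\rule{\linewidth}{1pt}

\noindent VERTEX LEAST SQUARES (VLS)

\noindent\rule{\linewidth}{1pt}

\noindent Start from (\ref{start}). For $t=0,1,\ldots$, update all rows and then all columns:
\begin{align*}
x_{i,t+1}&\in\arg\min_x\sum_{j\sim i}(x^Ty_{j,t}-M_{ij})^2,&
y_{j,t+1}&\in\arg\min_y\sum_{i\sim j}(x_{i,t+1}^Ty-M_{ij})^2.
\end{align*}
\noindent\rule{\linewidth}{1pt}

\medskip
Ties may be broken arbitrarily. A \emph{twin block} is a pair $(I,J)$ of $r$ rows and $r$ columns such that the rows in $I$ all have the same set of neighbors $\partial I\supseteq J$, and the columns in $J$ all have the same set of neighbors $\partial J\supseteq I$. When $r=1$, every edge is a twin block. A block is \emph{$\Delta$-tame} if all vertices within distance $4$ of it have degree at most $\Delta$.

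In the first two theorems, $c>0$ depends only on $r,\Delta,\delta$ and the laws of the entries.

\begin{theorem}\label{thm:trap}
Assume (A), and let $r\ge1$ and $\delta\ge0$. Suppose that $\G$ contains $m$ vertex-disjoint $\Delta$-tame twin blocks. Then with probability at least $1-2e^{-cm}$, VLS satisfies
\[
\err_t\ge cm/n\qquad\text{for all }t\ge1.
\]
\end{theorem}

\begin{theorem}\label{thm:blow}
Assume (A), and let $r=1$ and $\delta\ge0$. Suppose that $\G$ contains $m$ disjoint balls of radius $5$, centered at rows, which induce trees and whose vertices have degrees between $2$ and $\Delta$ in $\G$. Then with probability at least $1-e^{-cm}$, VLS satisfies $\err_t\to\infty$ as $t\to\infty$.
\end{theorem}

\begin{theorem}\label{thm:log}
Consider the Gaussian model with $r=1$. Let $\G$ be any $\Delta$-regular graph, where $\Delta\ge1$ may depend on $n$.
\begin{enumerate}
\item[(a)] For every $\delta\ge0$ there is $C=C(\delta)$ such that, with probability at least $1-2\exp(-ne^{-C\Delta})$, VLS satisfies $\err_t\ge e^{-C\Delta}$ for all $t\ge1$. In particular, with high probability it does not converge to $M$ when $\Delta\le(\log n)/(2C)$.
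\item[(b)] If $\delta>0$, $\G$ is connected and $\Delta\ge3\log n/\log(1+\delta^2)$, then $\err_t\to0$ with probability at least $1-n^{-1/2}$.
\end{enumerate}
\end{theorem}

We first describe the graphs to which these results apply. Let $r=1$. A graph with degrees in $[1,\Delta]$ has a matching of size at least $n/(2\Delta)$, so Theorem~\ref{thm:trap} applies with $m=\Omega(n)$. Both Theorems~\ref{thm:trap} and~\ref{thm:blow} apply with $m=\Omega(n)$, with high probability, to random regular graphs of fixed degree at least $2$. The same holds for the graphs simulated in~\cite{GM}, which add independent edges of constant mean degree to a random regular graph. This does not conflict with the convergence theorem of~\cite{GM}, whose positive start sets all signs consistently.

Now let $r$ be arbitrary and let $\G$ have maximum degree $\Delta$. Choose $rm$ rows and $rm$ columns at mutual distance at least $3$, which is possible for $m$ up to a constant multiple of $n$. Group them into $m$ pairs $(I,J)$. Join each row of $I$ to $J$ and to all neighbors of $I$, and do the same for the columns of $J$. This reveals at most $r^2(2\Delta+1)m$ new entries, keeps the degrees bounded, and creates $m$ twin blocks. Hence at bounded degree, in any rank, no condition on $\G$ that is preserved under adding edges can guarantee the success of VLS.

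The proofs rest on a deterministic lemma. For a row or column $v$, let $\mu_v$ be the Euclidean norm of its revealed entries. For a twin block put
\[
\sigma=\sigma_{\min}(M_{IJ}),\qquad \eta^2=\sum_{v\in(\partial I\cup\partial J)\setminus(I\cup J)}\mu_v^2.
\]
Let $X_{I,t}$ and $Y_{J,t}$ be the corresponding $r\times r$ submatrices of the iterates. We call the block \emph{locked} if
\[
\eta<\sigma/6\qquad\text{and}\qquad\|X_{I,1}Y_{J,1}^T-M_{IJ}\|<\sigma/2.
\]
The idea resembles the freezing of a strong bond in zero temperature spin dynamics~\cite{NS}. Here the neighboring variables are unbounded, and the projection property of least squares takes the place of a bound on them.

\begin{lemma}\label{lem:lock}
If $(I,J)$ is locked, then for all $t\ge1$ both $X_{I,t+1}Y_{J,t}^T$ and $X_{I,t+1}Y_{J,t+1}^T$ are within $3\eta$ of $M_{IJ}$. The signs of $\det X_{I,t}$ and $\det Y_{J,t}$ do not depend on $t\ge1$.
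\end{lemma}

\begin{proof}
Suppose that $t\ge1$ and that $P=X_{I,t}Y_{J,t}^T$ is within $\sigma/2$ of $M_{IJ}$. Then $\|P^{-1}\|\le2/\sigma$, so $\|M_{IJ}P^{-1}\|\le2$.

Let $K=\partial I\setminus J$. For $k\in K$, the fitted vector $(x_{l,t}^Ty_{k,t})_{l\sim k}$ is an orthogonal projection of $(M_{lk})_{l\sim k}$. Its norm is thus at most $\mu_k$, whatever the other iterates are. Every row of $I$ is adjacent to $k$, and hence
\[
\|X_{I,t}Y_{K,t}^T\|_F\le\eta,\qquad\|M_{IK}\|_F\le\eta.
\]
In the next update of the rows in $I$, the candidate $M_{IJ}P^{-1}X_{I,t}$ has zero residual on $I\times J$, and residual of norm at most $2\eta+\eta$ on $I\times K$. The minimizer does at least as well in total, so
\[
\|X_{I,t+1}Y_{J,t}^T-M_{IJ}\|_F\le3\eta<\sigma/2.
\]
The same argument with rows and columns exchanged handles the next update of $J$. The first claim follows by induction.

All matrices within $\sigma/2$ of $M_{IJ}$ have determinants of the same sign. Each update changes only one of the two factors, which gives the second claim.
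\end{proof}

For a locked block, the numbers $\det(\alpha_I^{-1}X_{I,t})$ and $\det(\beta_J^{-1}Y_{J,t})$, $t\ge1$, therefore have a common sign. We call it the sign of the block. Suppose that $(I,J)$ and $(I',J')$ are locked with opposite signs. Then $X_{I,t}Y_{J',t}^T$ and $M_{IJ'}$ have determinants of opposite signs, so the segment joining them contains a singular matrix. This gives
\begin{align}\label{cross}
\|X_{I,t}Y_{J',t}^T-M_{IJ'}\|\ge\sigma_{\min}(\alpha_I)\,\sigma_{\min}(\beta_{J'})\qquad\text{for all }t\ge1.
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Fix a block and a sign $s=\pm1$. Whether the block is locked with sign $s$ depends only on the factors and initial vectors within distance $2$ of it.

Consider the configuration in which $\alpha_I$ and $\beta_J$ are identity matrices, $Y_{J,0}=\mathrm{diag}(s,1,\ldots,1)$, and all other variables vanish. Here $\sigma=1$, $\eta=0$, $x_{l,1}=0$ for $l\in\partial J\setminus I$, and $X_{I,1}=Y_{J,1}=Y_{J,0}$. So the block is locked with sign $s$. The least squares problems involved have full rank, so this remains true on an open neighborhood of the configuration. It also remains true if all variables are multiplied by a positive constant. By (A), their joint density is positive near the origin, and so the event has positive probability.

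There are finitely many possible neighborhoods of a tame block. Hence there are $p,c'>0$ such that, for each block and each $s$, with probability at least $p$ the block is locked with sign $s$ and $\sigma_{\min}(\alpha_I),\sigma_{\min}(\beta_J)\ge c'$.

Select $m'\ge m/(10r\Delta^4)$ of the blocks at mutual distance at least $5$. Their events are independent. By the Chernoff bound, at least $pm'/2$ events of each sign occur, except with probability $2e^{-pm'/8}$. Summing the squares of (\ref{cross}) over pairs of opposite signs gives $\err_t\ge c'^2pm'/(2n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blow}]
It suffices to find a nonempty open set of values of the variables in one ball which forces divergence, whatever happens outside the ball. Indeed, by rescaling as above, each ball then forces divergence with probability at least $p>0$, and the balls are independent.

Let $i$ be the center. We use $j$ for its neighbors and $l$ for the rows at distance $2$. For each $l$ choose a neighbor $k(l)$ at distance $3$. Write $u_{v,t}=x_{v,t}/\alpha_v$ for a row $v$.

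Set $\alpha_i=\alpha_l=\beta_{k(l)}=1$, and set all other factors in the ball equal to a small $\epsilon>0$. Start from $y_{j,0}=-\beta_j/(32\Delta)$ on the neighbors of $i$, and from the true value on all other columns of the ball. Then $u_{i,1}=-32\Delta$, $u_{l,1}=1+O(\epsilon^2)$, and $u_{v,1}=1$ for the rows at distance $4$. Implied constants depend only on $\Delta$. Thus the following hold on an open neighborhood of this configuration:
\begin{enumerate}
\item[(i)] $\alpha_i^2$, $\alpha_l^2$, $\beta_{k(l)}^2$ and $\beta_j^2/\epsilon^2$ all lie in $(1/2,2)$;
\item[(ii)] each edge $(l,k(l))$ has $\eta=O(\epsilon)$ and $|x_{l,1}y_{k(l),1}-M_{l,k(l)}|=O(\epsilon)$;
\item[(iii)] $0<16\Delta\,u_{l,1}<-u_{i,1}$ for each $l$.
\end{enumerate}
For small $\epsilon$ the edges $(l,k(l))$ are locked. Lemma~\ref{lem:lock} shows that $u_{l,t}>0$ for all $t\ge1$, and that
\[
\epsilon_t:=\max_l|x_{l,t+1}/x_{l,t}-1|=O(\epsilon).
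\]
Fix $\epsilon$ so that $\epsilon_t\le1/(512\Delta^2)$ for all $t$.

We also have $\epsilon_t\to0$. To see this, note that the objective (\ref{obj}) never increases, and that the update of row $l$ lowers it by at least $(x_{l,t+1}-x_{l,t})^2y_{k(l),t}^2$. This quantity therefore tends to zero, while $|x_{l,t}y_{k(l),t}|\ge1/4$.

Put $R_{l,t}=u_{l,t}/|u_{i,t}|$ and $Q_t=1/\max_lR_{l,t}$. We claim that $u_{i,t}<0$ and $Q_t\ge16\Delta$ for all $t\ge1$. This holds for $t=1$ by (iii). If it holds at time $t$, then the column update gives
\[
z_j:=\frac{u_{i,t}\,y_{j,t}}{\beta_j}
=\frac{\alpha_i^2-\sum_{l\sim j,\,l\ne i}\alpha_l^2R_{l,t}}{\alpha_i^2+\sum_{l\sim j,\,l\ne i}\alpha_l^2R_{l,t}^2}\in[1/2,1].
\]
For the column $j$ adjacent to a maximizing $l$ we have $z_j\le1-1/(4Q_t)$. The row update now gives
\[
\frac{u_{i,t+1}}{u_{i,t}}=1+\frac{\sum_j\beta_j^2z_j(1-z_j)}{\sum_j\beta_j^2z_j^2}\ge1+\frac1{32\Delta Q_t}.
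\]
Consequently $u_{i,t+1}<0$ and
\begin{align}\label{Q}
Q_{t+1}\ge\frac{Q_t+1/(32\Delta)}{1+\epsilon_t}\ge16\Delta,
\end{align}
which proves the claim.

Fix any $L>0$. Once $\epsilon_tL\le1/(64\Delta)$, (\ref{Q}) gives $Q_{t+1}\ge\min(Q_t,L)+1/(128\Delta)$. Hence $Q_t\to\infty$. Finally, $|x_{i,t}y_{k(l),t}|\ge|x_{i,t}/x_{l,t}|/4\ge Q_t/8$, so an entry of $X_tY_t^T$ diverges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
(a) Fix an edge $(i,j)$. Let $K=\partial i\setminus\{j\}$ and $L=\partial j\setminus\{i\}$, and abbreviate $y_k=y_{k,0}$. Define
\begin{align*}
Z={}&\frac1\Delta\Big(\sum_{k\in K}(\beta_k^2+y_k^2)+\sum_{l\in L}\alpha_l^2\Big)
+\frac1{\Delta^2}\Big(\sum_{k\in K}\sum_{l\sim k,\,l\ne i}M_{lk}^2+\sum_{l\in L}\sum_{k\sim l,\,k\ne j}M_{lk}^2\Big)\\
&+\frac1{\Delta^3}\sum_{l\in L}\Big(\sum_{k\sim l,\,k\ne j}M_{lk}y_k\Big)^2.
\end{align*}
This variable is independent of $(\alpha_i,\beta_j,y_j)$, and Markov's inequality gives $\pr(Z\le C_1)\ge1/2$ for some $C_1=C_1(\delta)$. Let $A$ be large in terms of $C_1$, and let $s=\pm1$. With probability at least $e^{-C_2\Delta}$, where $C_2=C_2(\delta)$, we have
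\[
Z\le C_1\qquad\text{and}\qquad\alpha_i,\ \beta_j,\ sy_j\in[A\sqrt\Delta,2A\sqrt\Delta].
\]
On this event $\sigma\ge A^2\Delta$ and $\eta^2\le5C_1A^2\Delta^2$, so $\eta<\sigma/6$. The formula $x_{l,1}=\sum_{k\sim l}M_{lk}y_k/\sum_{k\sim l}y_k^2$ gives
\[
sx_{i,1}\ge\alpha_i\frac{A^2-C_1}{4A^2+C_1}\ge\frac{A\sqrt\Delta}5,\qquad\sum_{l\in L}x_{l,1}^2\le10C_1\Delta.
\]
Comparing $y_{j,1}$ with the candidate $M_{ij}/x_{i,1}$, we obtain
\[
|x_{i,1}y_{j,1}-M_{ij}|\le\sigma\sqrt{10C_1\Delta}/|x_{i,1}|+\eta<\sigma/2.
\]
So the edge is locked with sign $s$. There are at least $n/(10\Delta^4)$ edges at mutual distance at least $5$. The Chernoff bound and (\ref{cross}) finish the proof as in Theorem~\ref{thm:trap}.

(b) The sign of $u_{i,1}=x_{i,1}/\alpha_i$ is that of $\sum_{j\sim i}(\delta\beta_j^2+\beta_jg_j)$. It fails to be positive with probability at most
\[
\E\exp\Big(-\frac{\delta^2}2\sum_{j\sim i}\beta_j^2\Big)=(1+\delta^2)^{-\Delta/2}\le n^{-3/2}.
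\]
When all $u_{i,1}$ are positive, the averaging argument of~\cite{GM} applies. The ratio $\beta_j/y_{j,t}$ is an average of the neighboring $u_{i,t}$, with weights proportional to $\alpha_i^2u_{i,t}$. In turn $u_{i,t+1}$ is an average of the neighboring $\beta_j/y_{j,t}$, with weights proportional to $y_{j,t}^2$. All these quantities remain in $[\min_iu_{i,1},\max_iu_{i,1}]$, so the weights are bounded below uniformly in $t$. Since $\G$ is connected, the quantities have a common positive limit. Thus $x_{i,t}y_{j,t}\to M_{ij}$ for all $i,j$.
\end{proof}

\section{ELS Algorithm}\label{sec:els}
The lock in Lemma~\ref{lem:lock} persists because $x_i$ is fitted to a vector $y_j$ which was itself fitted to $x_i$. ELS removes this feedback.

\medskip
\noindent\rule{\linewidth}{1pt}

\noindent EDGE LEAST SQUARES (ELS)

\noindent\rule{\linewidth}{1pt}

\noindent Start from $y_{j\to i,0}=y_{j,0}$. For $t=0,\ldots,T-1$ and all $i\sim j$, set
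\begin{align*}
x_{i\to j,t+1}&=\arg\min_x\sum_{k\sim i,\,k\ne j}(x^Ty_{k\to i,t}-M_{ik})^2,\\
y_{j\to i,t+1}&=\arg\min_y\sum_{k\sim j,\,k\ne i}(x_{k\to j,t+1}^Ty-M_{kj})^2,
\end{align*}
taking the solution of least norm. The outputs $x_{i,T}$ and $y_{j,T}$ are the averages of the messages leaving $i$ and $j$ at time $T$.

\noindent\rule{\linewidth}{1pt}

\begin{theorem}\label{thm:els}
Consider either of the following cases:
\begin{enumerate}
\item[(a)] the Gaussian model with $\delta>0$ and any $r\ge1$;
\item[(b)] $r=1$, the factors and the $g_j$ have bounded densities and finite moments of all orders, and $\E[\beta_jy_{j,0}]\ne0$.
\end{enumerate}
There is a constant $C$, depending only on $\delta$ and the laws of the entries, with the following property. Fix $\Delta\ge2r+C$ and $T\ge1$, and let $\G$ be a uniformly random $\Delta$-regular bipartite graph. Then with probability tending to $1$ as $n\to\infty$, ELS satisfies
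\[
\err_T\le Cr\,e^{-T/(4r)}.
\]
\end{theorem}

Case (b) allows $\delta=0$ whenever the factors and the start have nonzero means. In case (a), the coefficient of $r$ matches the parameter count: if $\Delta<2r$ and $n$ is large, there are fewer revealed entries than the dimension $2nr-r^2$ of the set of rank $r$ matrices. For comparison, the bound of~\cite{GLZ} needs a fresh graph of degree at least of order $r^4$ at each step, although it covers all incoherent matrices and computes its own start.

We follow the law of a message on the tree, as in density evolution~\cite{RU}. Below, $c$ and $C$ depend only on $\delta$ and the laws of the entries. Put $d=\Delta-1\ge2r+C_0$, where the constant $C_0$ is chosen last. In case (b), rescale the factors to have second moment $1$.

From now on $\beta$ denotes a single factor vector. We define a random pair $(\beta,y)$ at each level $t\ge0$, where one level is half an iteration. The pair is normalized so that
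\[
\E\,\beta^Ty=\E|y|^2=r(1-\ell_t).
\]
With $\rho=\beta-y$, this says that $\E\,\rho^Ty=0$ and $\E|\rho|^2=r\ell_t$. At level $0$, $y$ is the appropriate nonzero multiple of (\ref{start}), and $\ell_0\in(0,1)$ does not depend on $r$.

Given level $t$, let $B,Y,R$ be the $d\times r$ matrices whose rows $(\beta_k,y_k,\rho_k)$ are independent copies of $(\beta,y,\rho)$. Put
\[
W=Y^TY,\qquad Y^+=W^{-1}Y^T,\qquad U=Y^+B,\qquad F=U-I=Y^+R.
\]
A vertex with factor $\beta$ which receives the messages $y_k$ sends $U\beta$. Define
\[
b=\frac{\E\tr F}{r},\qquad S_t=\frac{\E\|F\|_F^2}{r},\qquad\lambda=\frac{1+b}{1+2b+S_t}.
\]
The pair at level $t+1$ is $(\beta,V\beta)$, where $V=\lambda U$ is independent of $\beta$. It is normalized, and $\nu_t=\ell_t/(1-\ell_t)$ satisfies
\begin{align}\label{nu}
\nu_{t+1}=\frac{S_t-b^2}{(1+b)^2}.
\end{align}

\begin{lemma}\label{lem:de}
If $C_0$ is large enough, the recursion is well defined, and for all $t$
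\[
S_t\le C\ell_t,\qquad\ell_t\le\nu_0\Big(1-\frac1{2r}\Big)^{\lfloor t/2\rfloor}.
\]
\end{lemma}

\begin{proof}
At a level $t\ge1$ write $\theta=\beta/|\beta|$, $w=|V\theta|$ and $a=\theta^TV\theta$. The pair $(a,w)$ is independent of $|\beta|$, we have $|a|\le w$, and $\E a=\E w^2=1-\ell_t$. At level $0$ put $w=\sqrt{1-\ell_0}$.

Write $y=w\xi$. In case (a), the law of $(\beta,y)$ is invariant under applying one orthogonal map to both vectors. It follows that $\xi$ is standard Gaussian and independent of $w$. In case (b), $\xi$ has density at most $C$.

Let $c_0=(1-\ell_0)/2$. We prove by induction that $\ell_t\le\ell_0$ and that
\begin{align}
&\pr(w<c_0)\le2^{-20},\qquad\pr(w<s)\le d^5s^{1/6}\quad\text{for all }s>0,\label{H1}\\
&\Var a+\Var w^2\le C\ell_{t-1}/r\quad\text{if }t\ge1.\label{H2}
\end{align}
These hold at level $0$ for large $d$. Assume them at level $t$. Steps 1 and 2 do not use (\ref{H2}), so the constant in (\ref{H2}) will not grow with $t$. A subscript $k$ on a matrix, on $L$ or on $\Lambda$ means that it is computed with row $k$ deleted.

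\medskip\noindent\emph{Step 1: conditioning.}
Let $L=\sqrt d\,\|Y^+\|$ and $\Lambda=1+L+\|B\|/\sqrt d$. Then $\|U\|\le\Lambda^2$ and $L\le L_k$.

A standard Gaussian $m\times r$ matrix, $m\ge r$, has smallest singular value at most $x$ with probability at most $(ex\sqrt m/(m-r+1))^{m-r+1}$; see \cite[Proposition A.3]{HMT}. Thus any fixed $\lceil3d/4\rceil$ of the vectors $\xi_k$ form a matrix with smallest singular value at least $s\sqrt d$, except with probability $(Cs)^{d/4}$. For $r=1$ the same bound follows from the bounded density.

Take a union bound over all subsets of rows. For $s\le c_0$, even after deleting two rows, we get
\begin{align*}
\pr(L>s^{-2})&\le2^d(Cs)^{d/4}+2^d\,\pr(w<s)^{d/5}\\
&\le2^d(Cs)^{d/4}+2^{-d}\min(1,d^5s^{1/6})^{d/10}.
\end{align*}
The second line uses the geometric mean of the two bounds in (\ref{H1}). Hence for large $d$, with up to two rows deleted,
\begin{align}\label{cond}
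\pr(L>C)\le e^{-cd},\qquad\E\Lambda^{100}\le C.
\end{align}

\medskip\noindent\emph{Step 2: fluctuations.}
We have $\E(1+|\beta|/\sqrt r)^{22}|\rho|^2\le Cr\ell_t$. For $t\ge1$ this holds because $|\rho|/|\beta|$ is independent of $|\beta|$. For $t=0$ it holds because $\ell_0$ is a positive constant. Moreover,
\[
\|F\|_F^2\le\frac{\Lambda^2}{d}\sum_k|\rho_k|^2,\qquad\Lambda\le\Lambda_k\big(1+|\beta_k|/\sqrt r\big).
\]
Since $\Lambda_k$ is independent of row $k$, (\ref{cond}) yields
\begin{align}\label{weighted}
\E\,\Lambda^{20}\|F\|_F^2\le Cr\ell_t.
\end{align}
The same holds with one row deleted. In particular $S_t\le C\ell_t$.

Adding row $k$ changes $U$ by a matrix of rank at most one:
\[
U-U_k=W^{-1}y_k(\rho_k-F_k^Ty_k)^T,\qquad|W^{-1}y_k|\le\Lambda_k/\sqrt d.
\]
Given the other rows, the mean of $(1+|\beta_k|/\sqrt r)^4|F_k^Ty_k|^2$ is at most $C\|F_k\|_F^2$; in case (a) this uses orthogonal invariance. So (\ref{weighted}) gives
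\[
\E\,(1+\|U\|+\|U_k\|)^2\|U-U_k\|^2\le Cr\ell_t/d.
\]
Because the change has rank at most one,
\[
|\tr(U-U_k)|\le\|U-U_k\|,\qquad\big|\|U\|_F^2-\|U_k\|_F^2\big|\le\|U-U_k\|\,\|U+U_k\|.
\]
By the Efron--Stein inequality, $\tr U$ and $\|U\|_F^2$ have variances at most $Cr\ell_t$.

For a fixed matrix $A$ and a uniform unit vector $\theta$, the form $\theta^TA\theta$ has mean $\tr A/r$ and variance at most $2\|A\|_F^2/r^2$. Apply this to $F$ and to $U^TU-I=F+F^TU$, and use (\ref{weighted}). For $\theta$ independent of $U$ we obtain
\begin{align}\label{var}
\Var(\theta^TU\theta)+\Var|U\theta|^2\le C\ell_t/r.
\end{align}

\medskip\noindent\emph{Step 3: contraction in large rank.}
Suppose that $r\ge r_0$ for a large constant $r_0$, so that we are in case (a). At level $0$ the matrices $Y$ and $R$ are independent and Gaussian. Therefore $b=0$ and $\nu_1=\nu_0r/(d-r-1)\le\nu_0$.

Let $t\ge1$. Split $\rho=\rho^\parallel+\rho^\perp$ into components parallel and orthogonal to $y$. By orthogonal invariance, $\rho^\perp$ is symmetric given $(y,\rho^\parallel)$. The cross terms therefore vanish, and
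\begin{align}\label{split}
rS_t=\E\|Y^+R^\parallel\|_F^2+\sum_k\E\,|W^{-1}y_k|^2|\rho_k^\perp|^2.
\end{align}

We have $|\rho^\parallel|=|\beta|\,|a-w^2|/w$. By (\ref{H2}) and Chebyshev's inequality, both $\E(a-w^2)^2$ and $\pr(w<c_0)\le\pr(a<c_0)$ are at most $C\ell_{t-1}/r$. When $w<c_0$ we have $|a-w^2|/w\le2$. Hence $\E|\rho^\parallel|^2\le C\ell_{t-1}$, and the first term of (\ref{split}) is at most
\begin{align}\label{par}
\frac1d\sum_k\E\,\Lambda_k^2|\rho_k^\parallel|^2\le C\ell_{t-1}.
\end{align}

Next we bound $b$. Let $q=e_1^TW_k^{-1}e_1$ and $\varphi(s)=\E[q/(1+sq)]$. The Sherman--Morrison formula and orthogonal invariance give
\[
rb=d\,\E\big[\rho^Ty\;\varphi(|y|^2)\big].
\]
Here $|\varphi'|\le\E q^2\le C/d^2$ and $\E\rho^Ty=0$. By (\ref{H2}), both $\rho^Ty=|\beta|^2(a-w^2)$ and $|y|^2=|\beta|^2w^2$ have variance at most $Cr$. The Cauchy--Schwarz inequality now gives $|b|\le C/d$.

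For the second term of (\ref{split}), the inequality $(1+x)^2\ge4x$ gives
\[
|W^{-1}y_k|^2=\frac{y_k^TW_k^{-2}y_k}{(1+y_k^TW_k^{-1}y_k)^2}\le\frac{y_k^TW_k^{-2}y_k}{4\,y_k^TW_k^{-1}y_k}.
\]
The right side does not depend on $|y_k|$, so its conditional law does not depend on row $k$. The second term is thus at most $dr\ell_t\,\E\Psi/4$, where $\Psi=e_1^TW_k^{-2}e_1/q$. We claim that
\begin{align}\label{Psi}
(1-\ell_t)\,\E\Psi\le\frac{d-2}{(d-r-1)(d-r-2)}+\frac C{dr}.
\end{align}

To prove this, write $W_k=(1-\ell_t)Z^TDZ$. Here $Z=[z,H]$ is a standard Gaussian $(d-1)\times r$ matrix with first column $z$. The matrix $D=I+\Theta$ is diagonal and independent of $Z$. By (\ref{H2}), the diagonal entries of $\Theta$ are independent and centered, with variance at most $C/r$. Block inversion gives
\[
(1-\ell_t)\Psi=\frac{1+|\gamma|^2}{\tau},
\]
where $\gamma$ minimizes $(z-H\gamma)^TD(z-H\gamma)$ and $\tau$ is the minimum value.

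Decompose $z=H\gamma_0+f$ with $H^Tf=0$. Then
\[
\gamma=\gamma_0+\gamma_1,\qquad\gamma_1=(H^TDH)^{-1}H^T\Theta f,\qquad
\tau=|f|^2+f^T\Theta f-\gamma_1^TH^TDH\gamma_1.
\]
Given $(H,f,D)$, the vector $\gamma_0$ is centered with covariance $(H^TH)^{-1}$. Consider the event
\[
H^TDH\succeq cdI,\qquad cdI\preceq H^TH\preceq CdI,\qquad\tau\ge cd,\qquad|f|^2\ge cd.
\]
It is determined by $(H,f,D)$. By (\ref{cond}) and standard Gaussian bounds, it fails with probability at most $Ce^{-cd}$. Since $\Psi\le\Lambda_k^2/d$, its complement contributes at most $C/(dr)$ to (\ref{Psi}). On the event,
\[
|\gamma_1|^2\le C|\Theta f|^2/d,\qquad\big|\tau-|f|^2\big|\le|f^T\Theta f|+C|\Theta f|^2.
\]
So on the event, the mean of $(1-\ell_t)\Psi$ given $(H,f,D)$ is at most
\[
\frac{1+\tr(H^TH)^{-1}}{|f|^2}+\frac C{d^2}\big(|\Theta f|^2+|f^T\Theta f|\big).
\]
Given $H$, each coordinate of $f$ is centered Gaussian with variance at most $1$. Hence $\E|\Theta f|^2\le Cd/r$ and $\E|f^T\Theta f|\le C\sqrt{d/r}$. Finally, $|f|^2$ is $\chi^2_{d-r}$ and independent of $H$, and $\E\tr(H^TH)^{-1}=(r-1)/(d-r-1)$. This proves (\ref{Psi}).

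Combining (\ref{nu}) with (\ref{split})--(\ref{Psi}) and the bound on $b$, we get
\[
\nu_{t+1}\le\left[\Big(\frac d{2(d-r-2)}\Big)^2+\frac Cr\right]\max(\nu_t,\nu_{t-1}).
\]
This is the source of the value $2r$. For $d\ge2r+C_0$ and $C_0\ge20$, the fraction in parentheses is at most $1-\min(r,C_0)/(5r)$. Choosing $r_0$ and $C_0$ large, we conclude that
\begin{align}\label{contract}
\nu_{t+1}\le\Big(1-\frac1{2r}\Big)\max(\nu_t,\nu_{t-1}).
\end{align}

\medskip\noindent\emph{Step 4: contraction in bounded rank.}
Suppose that $r<r_0$, which includes case (b). Let $C'$ denote constants that may also depend on $r_0$.

We have $\E\,y\rho^T=0$, since this matrix is a multiple of $I$ with zero trace. Put $\ell_{-1}=\ell_0$. For $t\ge1$, (\ref{H2}) and $\E(1-2a+w^2)=\ell_t$ give
\[
\E|y|^2|\rho|^2=\E|\beta|^4\;\E\big[w^2(1-2a+w^2)\big]\le C'(\ell_t+\ell_{t-1}).
\]
The final bound also holds for $t=0$.

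On the event $L\le C$ of (\ref{cond}), use $F=W^{-1}\sum_ky_k\rho_k^T$. This event contributes at most $(C/d)\E|y|^2|\rho|^2$ to $\E\|F\|_F^2$. On its complement,
\[
\|F\|_F^2\le\frac1d\sum_kL_k^2\,\mathbf 1\{L_k>C\}\,|\rho_k|^2,
\]
which has mean at most $C'e^{-cd}\ell_t$. Thus $b^2\le S_t\le C'(\ell_t+\ell_{t-1})/d$. For large $C_0$, (\ref{nu}) gives $\nu_1\le\nu_0$, the bound (\ref{contract}) for $t\ge1$, and $\ell_{t+1}\le C'/d$.

\medskip\noindent\emph{Step 5: closing the induction.}
In both ranges of $r$ we have shown that $\ell_{t+1}\le\ell_0$ and $|b|\le1/2$. Since $b^2\le S_t\le C$, we have $c\le\lambda\le2$. So (\ref{var}) gives (\ref{H2}) at level $t+1$.

Consider the first bound of (\ref{H1}) at level $t+1$. For $r\ge r_0$ it follows from $\pr(w<c_0)\le\pr(a<c_0)\le C/r$. For $r<r_0$ it follows from $\pr(w<c_0)\le\pr(|\theta-V\theta|>1/2)\le4\ell_{t+1}$.

For the second bound, we first show that
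\begin{align}\label{smallU}
\pr(\|U\|<s^2)\le Cd^3\sqrt s,\qquad0<s<1.
\end{align}
We use $\|U\|\ge\|Y^TB\|/\|W\|$.

If $t\ge1$, then $Y^TB=\sum_k|\beta_k|^2A^{(k)}$, where the matrices $A^{(k)}$ have norms $w_k$ and are independent of the norms $|\beta_k|$. Let $k$ maximize $w_k$, and condition on these matrices and on the other norms. The inequality $\|Y^TB\|\le sw_k$ confines $|\beta_k|^2$ to an interval of length $2s$, which has probability at most $C\sqrt s$. Also $\|W\|\le w_k^2\|B\|_F^2$ and $\E\,w_k\|B\|_F^2\le d^3$. Markov's inequality now gives (\ref{smallU}).

If $t=0$, then given $B$, the entry $(Y^TB)_{11}$ has density at most $C/|B_{11}|$. Hence $\pr(\|Y^TB\|\le s)\le C\sqrt s$. Together with $\E\|W\|\le d^2$, this gives (\ref{smallU}).

Finally, for fixed $U\ne0$ we have $\pr(|U\theta|<s\|U\|/\sqrt r)\le Cs$. Thus at level $t+1$
\[
\pr\big(w<\lambda s^3/\sqrt r\big)\le Cd^3\sqrt s.
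\]
For large $d$ this implies the second bound of (\ref{H1}). The induction is complete, and iterating (\ref{contract}) proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:els}]
Call a vertex good if its neighborhood of radius $2T+1$ is a tree. On a tree, the inputs to each ELS update are independent of each other and of the factor of the receiving vertex. Multiplying all inputs by a constant divides the output by that constant. So the messages follow the recursion above, up to deterministic scale factors. By Lemma~\ref{lem:de} and convexity, there is a deterministic $\kappa\ne0$ such that for good $i$ and $j$
\[
\E|x_{i,T}/\kappa-\alpha_i|^2\le r\ell_{2T-1},\qquad\E|\kappa y_{j,T}-\beta_j|^2\le rS_{2T-1}\le Cr\ell_{2T-1}.
\]
Given $\G$, these squared errors are identically distributed on each side, and each is independent of all but boundedly many of the others. They therefore obey the weak law of large numbers.

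The number of vertices that are not good is bounded in probability, because the number of short cycles is~\cite{Wor}. Their outputs are finite random variables with finitely many possible laws, so their contribution is negligible. Hence with probability tending to $1$,
\[
\|X_T/\kappa-\alpha\|_F^2+\|\kappa Y_T-\beta\|_F^2\le Cnr\,e^{-T/(2r)},
\]
where $\alpha,\beta$ are again the full factors. The theorem follows from
\[
\|X_TY_T^T-M\|_F\le\|X_T/\kappa-\alpha\|_F\,\|\kappa Y_T\|_F+\|\alpha\|_F\,\|\kappa Y_T-\beta\|_F.\qedhere
\]
\end{proof}

\section{Comparison with the Experiments}
The simulations in~\cite{GM} used $n=100$. At a single matrix size, a threshold of order $\log n$ cannot be told apart from a constant one. The locked edges in Theorem~\ref{thm:log} appear once $n$ exceeds $e^{C\Delta}$, so in rank one the observed threshold of VLS must move upward as $n$ grows. The same simulations reported that failure usually takes the form of an exploding error. Theorem~\ref{thm:blow} gives a mechanism for this in VLS: a row whose second neighbors are locked with the opposite sign is driven to infinity relative to them, while the objective keeps decreasing.

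For $r\ge2$, a sparse random graph typically has no twin blocks, so Lemma~\ref{lem:lock} does not apply to it. We expect VLS to fail there as well at every fixed degree, but we have not proved this.

\end{document}
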